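# Optimal Acceleration under the Unified Parametric Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Riabinin, Khaled and Richtárik (2025) analyzed gradient descent under an assumption, with constants $c_1,c_2$, that makes the negative gradient aim at the nearest point of a set of minimizers. For smooth objectives they bound the optimality gap by $2c_2/c_1+\mathcal O(1/K)$. We improve this to $c_2/c_1+\mathcal O(1/K^2)$ for an **arbitrary closed set** of minimizers, with one gradient per iteration. To our knowledge, earlier global accelerated rates under such conditions required a single point, an affine space or a convex set. We also treat arbitrary progress functions, linear convergence and stochastic gradients. A lower bound against all randomized first-order methods shows that the neighborhood $c_2/c_1$ is exact and that our sublinear exact-gradient rates are optimal up to a universal constant.

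## 1. Introduction

Overparametrized models typically have a curved set of minimizers. Realistic substitutes for convexity therefore compare each point with its *nearest* minimizer. This causes no difficulty for gradient descent. The analysis of momentum, however, follows several sequences at once, and these have different nearest minimizers. We show that this obstruction can be removed at no cost in the rate.

**Problem statement.** We minimize $f:\mathbb R^d\to\mathbb R$ by Nesterov's method in three-sequence form. Starting from $z^0=x^0$, it iterates
$$
\begin{aligned}
y^k&=z^k+s_k(x^k-z^k),\\
x^{k+1}&=y^k-\gamma_kg^k,\\
z^{k+1}&=z^k+\theta(y^k-z^k)-a_kg^k,
\end{aligned}\tag{1}
$$
where $s_k,\theta\in[0,1]$ and $\gamma_k,a_k>0$. Unless stated otherwise, $g^k=\nabla f(y^k)$.

**The unified assumption.** We use the two assumptions of Riabinin et al. (2025).

**Assumption 1.1.** $f\in C^1(\mathbb R^d)$ attains its minimum $f^\star$. Its set of minimizers is denoted by $S$.

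**Assumption 1.2.** Let $\tilde S\subseteq S$ be nonempty and closed, and let $x_p$ be a nearest point of $\tilde S$ to $x$. For some $c_1>0$, $c_2\ge0$ and some progress function $P\ge0$,
$$
Q(x):=\langle\nabla f(x),x-x_p\rangle\ \ge\ c_1P(x)-c_2\qquad\text{for all }x\in\mathbb R^d.
$$

Closedness only ensures that $x_p$ exists. We take $P$ and $x\mapsto x_p$ to be Borel, and write
$$
F=f-f^\star,\qquad \phi(x)=\tfrac12\|x-x_p\|^2,\qquad \delta=c_2/c_1 .
$$
Throughout, $D\ge\|x^0-x^0_p\|$ and $\Delta\ge F(x^0)$ are positive numbers. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. In that case we may and do take $\Delta\le LD^2/2$.

**Our contributions.** We extend the descent inequality behind the main theorem of Riabinin et al. to method (1) (Theorem 2.2). From it we derive rates with the exact neighborhood $\delta$ (Theorem 2.3), deterministic versions (Corollaries 2.4 and 2.5) and a stochastic version (Theorem 2.7). Corollary 2.5 removes the affine-projection hypothesis of Gupta and Wojtowytsch (2025), whose relaxation they left to future research. Theorem 3.1 gives the matching lower bounds.

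### 1.1 Brief literature review

**Acceleration toward one minimizer.** With $\tilde S=\{x^\star\}$, $P=F$ and $c_2=0$, Assumption 1.2 is quasar-convexity. Guminov and Gasnikov (2017) accelerated this case using subspace minimization. Hinder, Sidford and Sohoni (2020) used (1) with a binary search, and proved a lower bound for deterministic methods that matches up to a logarithm. Wang and Wibisono (2023) avoided the search with the randomized continuized method of Even et al. (2021). Jin (2020) and Fu, Xu and Wilson (2023) studied stochastic gradients.

**Acceleration toward the nearest minimizer.** The aiming condition, where $\tilde S=S$, is due to Liu et al. (2023). The closest work to ours is Gupta and Wojtowytsch (2025). Under strong aiming they handle smooth manifolds of minimizers in continuous time, but require an affine projection in discrete time. Hermant et al. (2025, Section 5) study the continuized method under strong aiming when $S$ is convex with $C^2$ boundary. Hermant (2026) combines the Polyak–Łojasiewicz inequality with an angle condition. Feng and Yuan (2026) obtain local accelerated rates for $C^2$ Polyak–Łojasiewicz functions.

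**Techniques we build on.** Our potential uses the classical convexity of $\frac12\|x\|^2-\phi(x)$ (Asplund, 1969). Gupta and Wojtowytsch use an infinitesimal form of this fact in continuous time. Differences of squared distances appear in the analysis of inertial methods by Alvarez and Attouch (2001). Our random $s_k$ is a variant of continuization and of random scaling (Zhang and Cutkosky, 2024), and our bisection follows Hinder et al. The lower bound adapts their chain function and uses random rotations as in Woodworth and Srebro (2016) and Carmon et al. (2020). The main new ingredient is the potential (2).

## 2. Main Theory & Results

We first show what a general $\tilde S$ adds, then state the convergence results for exact and stochastic gradients. All proofs are in the appendix.

### 2.1 Discussion of Assumption 1.2

The general case does not reduce to a convex $\tilde S$, even after changing the parameters.

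**Proposition 2.1.** *The function $f(x_1,x_2)=\sqrt{1+(x_2-\frac14\sin x_1)^2}-1$ has a Lipschitz gradient and satisfies Assumption 1.2 with $\tilde S=S$, $P=F$, $c_1=\frac12$, $c_2=0$. It does not satisfy Assumption 1.2 with a convex $\tilde S$ for any $P,c_1,c_2$.*

The usual potential for (1) is $\frac12\|z^k-x^\star\|^2$. Replacing $x^\star$ by $z^k_p$ does not work directly, because the assumption at $y^k$ says nothing about $z^k_p$. Instead, for $\lambda>0$, we use
$$
\mathcal R_\lambda(x,z)=(1+\lambda)\,\phi(x)-\lambda\,\phi(w)+\frac{1+\lambda}{2\lambda}\|z-x\|^2,
\qquad w=x-\frac{z-x}{\lambda}.\tag{2}
$$
When $\tilde S=\{x^\star\}$, this equals $\frac12\|z-x^\star\|^2$. In general, the choice $\lambda=a_k/\gamma_k-1$ makes the two gradient steps in (1) leave $w$ fixed. So only the projection of $y^k$ enters the analysis of these steps.

### 2.2 Main Convergence Theorem

The first result needs no hypothesis on $f$.

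**Theorem 2.2 (descent inequality).** *Let $\tilde S$ be any nonempty closed set. Run (1) with arbitrary vectors $g^k$ and with $1\le a_0/\gamma_0\le a_1/\gamma_1\le\cdots$. Put $\lambda_k=a_k/\gamma_k-1$, $R_0=\phi(x^0)$ and $R_{k+1}=\mathcal R_{\lambda_k}(x^{k+1},z^{k+1})$, read as $\phi(x^{k+1})$ if $\lambda_k=0$. Then $R_k\ge\phi(z^k)\ge0$ and*
$$
\begin{aligned}
R_{k+1}\le{}&(1-\theta)R_k+\theta\phi(y^k)-a_k\langle g^k,y^k-y^k_p\rangle+\tfrac{a_k^2}{2}\|g^k\|^2\\
&-(1-\theta)\Big[a_k\langle g^k,z^k-y^k\rangle+\tfrac\theta2\|z^k-y^k\|^2\Big].
\end{aligned}\tag{3}
$$

If $a_k=\gamma_k$, the three sequences coincide and $R_k=\phi(x^k)$. Inserting the stepsize condition of Riabinin et al. and Assumption 1.2 into (3) then gives their Theorem 2.1. Taking $a_k>\gamma_k$ gives faster rates.

**Theorem 2.3 (rates).** *Let Assumptions 1.1 and 1.2 hold, let $f$ be $L$-smooth and let $K\ge1$. Run (1) with $\gamma_k=\gamma=1/L$ and*
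$$
s_k=U_k^{1/m_k},\qquad m_k=\frac{a_{k-1}^2}{\gamma a_k},\tag{4}
$$
*where the $U_k$ are independent and uniform on $[0,1]$, and $\theta$ and $(a_k)_{k\ge-1}$ are chosen as follows.*

*(i) For arbitrary $P$, take $\theta=0$ and $a_k\equiv D/\sqrt{2L\Delta}$. Then*
$$
\frac1K\sum_{k=0}^{K-1}\mathrm E\,P(y^k)\le\frac{c_2}{c_1}+\frac{D\sqrt{2L\Delta}}{c_1K}.
$$

*(ii) If $P\ge F$, take $\theta=0$, $a_{-1}=1/L$, and $a_k>0$ solving $L(a_k^2-a_{k-1}^2)=c_1a_k$. Then*
$$
\boxed{\ \mathrm E f(x^K)-f^\star\le\frac{c_2}{c_1}+\frac{4LD^2}{(2+c_1K)^2}.\ }
$$

*(iii) If $P\ge F+\mu\phi$ with $0<\mu\le L\min\{1,c_1^{-2}\}$, take $\theta=c_1\sqrt{\mu/L}$ and $a_k\equiv1/\sqrt{\mu L}$. Then*
$$
\mathrm E\big[F(x^K)+\mu\phi(z^K)\big]\le\frac{c_2}{c_1}+\Big(1-c_1\sqrt{\mu/L}\Big)^K\Big(\Delta+\frac\mu2D^2\Big).
$$

The method in (ii) needs only $L$ and $c_1$. Randomness can be traded for logarithmically many function values per iteration.

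**Corollary 2.4.** *Let $\eta>0$. In each case of Theorem 2.3, $s_k$ can be chosen deterministically, using at most*
$$
3+\log_2\Big(1+\frac{2\Delta(kLa_k)^2}{c_1\eta}\Big)
$$
*function values and no extra gradients, so that the bound holds without expectations and with $c_2/c_1+\eta$ in place of $c_2/c_1$. For this method, Assumption 1.2 and the conditions on $P$ are needed only on $\{f\le f(x^0)\}$.*

If the negative curvature is mild, a constant $s_k$ suffices.

**Corollary 2.5.** *In case (iii), suppose also that*
$$
f(y)-f(x)-\langle\nabla f(y),y-x\rangle\le\tfrac12c_1\sqrt{\mu L}\,\|y-x\|^2\qquad\text{for all }x,y.
$$
*Let $m=\sqrt{L/\mu}$ and $s_k\equiv m/(m+1)$. Then the bound holds without expectation. For $c_1=1$ the method is Nesterov's classical scheme*
$$
y^0=x^0,\qquad x^{k+1}=y^k-\tfrac1L\nabla f(y^k),\qquad y^{k+1}=x^{k+1}+\tfrac{m-1}{m+1}(x^{k+1}-x^k).
$$

For $c_1=1$ and $c_2=0$, this is Theorem 11 of Gupta and Wojtowytsch (2025), with the same constants and without the hypothesis that the projection is affine.

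#### 2.2.1 Special Cases

The table compares guarantees for $L$-smooth $f$. Its last row lists contraction factors.

| Progress function | Riabinin et al. (2025) | Theorem 2.3 |
|---|---|---|
| arbitrary | rate depends on $\sum_k\gamma_k$; neighborhood at least $2\delta/\alpha$ with $\alpha<2$ | $\delta+\dfrac{D\sqrt{2L\Delta}}{c_1K}$ |
| $F$ | $2\delta+\dfrac{2LD^2}{c_1^2(K+1)}$ | $\delta+\dfrac{4LD^2}{(2+c_1K)^2}$ |
| $F+\mu\phi$ | $1-\dfrac{c_1^2\mu}{4L}$ | $1-c_1\sqrt{\dfrac\mu L}$ |

With $\Delta=LD^2/2$, the method in (i) is gradient descent with stepsize $1/L$, and its bound is $\delta+LD^2/(c_1K)$.

### 2.3 Examples of function classes

***Example 1 (aiming).*** Let $P=F$, $\tilde S=S$ and $c_2=0$. By (ii), $\lceil 2c_1^{-1}\sqrt{LD^2/\varepsilon}\rceil$ gradients give expected error at most $\varepsilon$. By Theorem 3.1, this class has the same order of randomized complexity as the quasar-convex class.

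***Example 2 (aiming with quadratic growth).*** Suppose in addition that $F\ge\mu\phi$, with $\mu\le L$ and $c_1\le1$. Then $Q\ge\frac{c_1}2(F+\mu\phi)$, so (iii) gives the contraction factor $1-\frac{c_1}2\sqrt{\mu/L}$. For the method of Corollary 2.4, aiming and quadratic growth need only hold on the initial sublevel set.

### 2.4 Extension to the stochastic setting

**Problem formulation.** Let $f=\mathrm E_\xi f_\xi$. We use $g^k=\nabla f_{\xi_k}(y^k)$ in (1), where $\xi_k$ is a fresh independent sample.

**Assumption 2.6.** There are $M,\sigma\ge0$ such that, for all $x$,
$$
\mathrm E\nabla f_\xi(x)=\nabla f(x),\qquad \mathrm E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le MF(x)+\sigma^2 .
$$

**Theorem 2.7.** *Let $f$ be $L$-smooth and let Assumptions 1.1, 1.2 and 2.6 hold with $P\ge F$. Put $\bar\sigma^2=\sigma^2+M\delta$, $N=1+c_1K$ and, with $1/0=\infty$,*
$$
\gamma=\min\Big\{\frac1L,\ \frac{c_1}{2MN},\ \frac{4D}{\bar\sigma N\sqrt K}\Big\}.
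$$
*Run (1) and (4) with $\theta=0$, $\gamma_k=a_{-1}=\gamma$, and $a_k>0$ solving $a_k^2-a_{k-1}^2=\gamma a_k(c_1-Ma_k)$. Then*
$$
\mathrm EF(x^K)\le\frac{c_2}{c_1}+\frac{16LD^2}{c_1^2K^2}+\frac{32MD^2}{c_1^2K}+\frac{8\bar\sigma D}{c_1\sqrt K}.
$$

***Example 3.*** In Corollary 2.7 of Riabinin et al., each $f_\xi$ is $L$-smooth with minimum value $f_\xi^\star$. Averaging their per-sample assumption gives Assumption 1.2 with $P=F$ and $c_2=\mathrm Ec_{2\xi}$. Let $\sigma_\star^2=f^\star-\mathrm Ef_\xi^\star$. Since $\mathrm E\|\nabla f_\xi\|^2\le2L(F+\sigma_\star^2)$, minibatches of size $n$ satisfy Assumption 2.6 with $M=2L/n$ and $\sigma^2=2L\sigma_\star^2/n$. Their neighborhood is at least $2\delta+\sigma_\star^2$, while ours is $\delta$. Our stepsize does require problem constants that their Polyak stepsize does not.

## 3. Lower Bounds

A *randomized first-order method* adaptively queries $(f,\nabla f)$ at $K$ arbitrary points of $\mathbb R^d$ and then outputs an arbitrary point $\hat x$. We take $x^0=0$.

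**Theorem 3.1.** *Let $\kappa=10^{-9}$. Fix $L,D,c_1>0$, $c_2\ge0$ and $K\ge1$. In each case below, for all sufficiently large $d$ and every randomized first-order method, there is an $L$-smooth $f$ with a unique minimizer, at distance $D$ from $x^0$, that has the stated properties.*

*(i) If $LD^2/K^2\le\Delta\le LD^2/2$, then $F(x^0)\le\Delta$, Assumption 1.2 holds for some $P$, and*
$$
\mathrm EP(\hat x)\ge\frac{c_2}{c_1}+\kappa\,\frac{D\sqrt{L\Delta}}{c_1K}.
$$

*(ii) If $1/K\le c_1\le1$ and $c_2/c_1\le\kappa LD^2$, then Assumption 1.2 holds with $P=F$, and*
$$
\mathrm EF(\hat x)\ge\frac{c_2}{c_1}+\kappa\,\frac{LD^2}{c_1^2K^2}.
$$

In these ranges, parts (i) and (ii) of Theorem 2.3 can be improved only in the constant of their second terms. In particular, no $1/K^2$ rate holds for arbitrary $P$. Some restriction on $K$ and $c_2/c_1$ is necessary in (ii), since $F(x^0)\le LD^2/2$. For $c_2=0$, part (ii) extends the lower bound of Hinder et al. to randomized methods.

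We do not know whether deterministic methods need the logarithm in Corollary 2.4. We claim no matching lower bound for Theorem 2.3(iii) or Theorem 2.7.

# Appendix

## A. Proofs from Section 2.1

### A.1 Proof of Proposition 2.1

Write $f=\varrho(r)$, where $\varrho(r)=\sqrt{1+r^2}-1$, $r=x_2-h(x_1)$ and $h=\frac14\sin$. The first two derivatives of $\varrho$ and $h$ are bounded, so $\nabla f$ is Lipschitz. The set $S$ is the graph of $h$.

Let $x_p=(t,h(t))$. Then $|x_1-t|\le\|x-x_p\|\le|r|$, and
$$
Q(x)=\varrho'(r)(r+e),\qquad e=h(x_1)-h(t)-h'(x_1)(x_1-t).
$$
Since $|e|\le\frac12|x_1-t|\le\frac12|r|$ and $\varrho$ is convex, $Q\ge\frac12r\varrho'(r)\ge\frac12f$.

Every nonempty convex subset of $S$ is a single point $x^\star$. At $x=(2\pi n,1)$ we have $\langle\nabla f(x),x-x^\star\rangle\to-\infty$ as $n\to\infty$. This contradicts Assumption 1.2 for $\tilde S=\{x^\star\}$. ∎

### A.2 Properties of the potential

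**Lemma A.1.** *Let $\lambda>0$ and $x,y,z,g\in\mathbb R^d$.*

*(a) $\mathcal R_\lambda(x,x)=\phi(x)$, $\mathcal R_\lambda(x,z)\ge\phi(z)$, and $\mathcal R_\lambda(x,z)$ is nonincreasing in $\lambda$.*

*(b) If $y\in[x,z]$, then $\mathcal R_\lambda(y,z)\le\mathcal R_\lambda(x,z)$.*

*(c) If $z'=z+\theta(y-z)$ with $\theta\in[0,1]$, then*
$$
\mathcal R_\lambda(y,z')\le(1-\theta)\mathcal R_\lambda(y,z)+\theta\phi(y)-\tfrac{\theta(1-\theta)}2\|z-y\|^2.
$$

*(d) If $a=(1+\lambda)\gamma$, then*
$$
\mathcal R_\lambda(y-\gamma g,z-ag)\le\mathcal R_\lambda(y,z)-a\langle g,z-y_p\rangle+\tfrac{a^2}2\|g\|^2.
$$

*Proof.* Define
$$
\psi(x)=\tfrac12\|x\|^2-\phi(x)=\max_{v\in\tilde S}\big(\langle x,v\rangle-\tfrac12\|v\|^2\big).
$$
This function is convex, and $x_p\in\partial\psi(x)$ because $x_p$ attains the maximum. In (2) we have $z=(1+\lambda)x-\lambda w$, so
$$
\|z\|^2=(1+\lambda)\|x\|^2-\lambda\|w\|^2+\tfrac{1+\lambda}\lambda\|z-x\|^2 .
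$$
Therefore
$$
\mathcal R_\lambda(x,z)=\tfrac12\|z\|^2-\psi(x)-\lambda\big(\psi(x)-\psi(w)\big).\tag{5}
$$

Let $p(t)=\psi(x+t(z-x))$. For $u<v\le1$, let $\ell(u,v)$ be the value at $1$ of the secant of $p$ through $u$ and $v$:
$$
\ell(u,v)=p(v)+(1-v)\frac{p(v)-p(u)}{v-u}=p(u)+(1-u)\frac{p(v)-p(u)}{v-u}.
$$
Secant slopes of a convex function are nondecreasing in each endpoint. So the first expression shows that $\ell$ is nondecreasing in $u$, and the second that it is nondecreasing in $v$. In particular, $\ell(u,v)\le\ell(u,1)=\psi(z)$.

(a) The first claim is immediate from (2). By (5), $\mathcal R_\lambda(x,z)=\frac12\|z\|^2-\ell(-1/\lambda,0)$, which gives the other two.

(b) Write $y=x+t(z-x)$. The case $t=1$ follows from (a). For $0\le t<1$, (5) gives
$$
\mathcal R_\lambda(y,z)=\tfrac12\|z\|^2-\ell\big(t-\tfrac{1-t}\lambda,\,t\big).
$$
Now use $\ell(t-\frac{1-t}\lambda,t)\ge\ell(-\frac1\lambda,t)\ge\ell(-\frac1\lambda,0)$.

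(c) The case $\theta=1$ follows from (a). Otherwise put $\lambda'=(1-\theta)\lambda$. The triples $(\lambda',y,z')$ and $(\lambda,y,z)$ have the same point $w$. Also
$$
\|z'\|^2=(1-\theta)\|z\|^2+\theta\|y\|^2-\theta(1-\theta)\|z-y\|^2 .
$$
By (5), $\mathcal R_{\lambda'}(y,z')$ therefore equals the right side of (c). By (a), $\mathcal R_\lambda(y,z')\le\mathcal R_{\lambda'}(y,z')$.

(d) Since $a=(1+\lambda)\gamma$, the pairs $(y,z)$ and $(y-\gamma g,z-ag)$ have the same point $w$. By (5), the potential changes by
$$
-a\langle g,z\rangle+\tfrac{a^2}2\|g\|^2-(1+\lambda)\big(\psi(y-\gamma g)-\psi(y)\big).
$$
Finally, $\psi(y-\gamma g)-\psi(y)\ge-\gamma\langle g,y_p\rangle$. ∎

## B. Proofs from Section 2.2

### B.1 Proof of Theorem 2.2

Suppose $\lambda_k=0$. Then $\lambda_j=0$ for all $j\le k$, so $x^j=y^j=z^j$ for $j\le k+1$. Inequality (3) reads $\phi(x^{k+1})\le\frac12\|x^{k+1}-x^k_p\|^2$, which is true.

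Suppose $\lambda_k>0$. Lemma A.1(a) gives $\mathcal R_{\lambda_k}(x^k,z^k)\le R_k$, either because $x^k=z^k$ or because $0<\lambda_{k-1}\le\lambda_k$. Apply (b), then (c), then (d) at the pair $(y^k,z')$, where $z'=z^k+\theta(y^k-z^k)$. Since
$$
z'-y^k_p=(y^k-y^k_p)+(1-\theta)(z^k-y^k),
$$
the result is (3). The bound $R_k\ge\phi(z^k)$ follows from (a) and the definition of $R_k$. ∎

### B.2 Two lemmas

All expectations below are finite. Indeed, $F,\phi,Q,\mathcal R_\lambda$ and $P\le(Q+c_2)/c_1$ grow at most quadratically, and the iterates have finite second moments by induction, also under Assumption 2.6.

**Lemma B.1.** *Under (4), conditionally on $(x^k,z^k)$,*
$$
\mathrm E\langle\nabla f(y^k),z^k-y^k\rangle=m_k\,\mathrm E\big[f(y^k)-f(x^k)\big].
$$

*Proof.* Let $p(s)=f(z^k+s(x^k-z^k))-f(x^k)$ and $m=m_k$. Then $p(1)=0$ and $\langle\nabla f(y^k),z^k-y^k\rangle=-s_kp'(s_k)$. The density of $s_k$ is $ms^{m-1}$, so
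$$
\mathrm E\big[s_kp'(s_k)+mp(s_k)\big]=m\int_0^1\big(s^mp(s)\big)'\,ds=0.\qquad∎
$$

**Lemma B.2.** *Let $f$ be $L$-smooth and let Assumptions 1.1 and 1.2 hold. Run (1) and (4) with $\theta=0$, $\gamma_k=\gamma\le1/L$ and a deterministic sequence $\gamma\le a_{-1}\le a_0\le\dots\le a_{K-1}$. Let the gradients be exact or satisfy Assumption 2.6. Put $A_k=a_{k-1}^2/\gamma$ and $V_k=R_k+A_k(F(x^k)-\delta)$. Then, for $k<K$,*
$$
\begin{aligned}
\mathrm EV_{k+1}\le{}&\mathrm EV_k-c_1a_k\,\mathrm E[P(y^k)-\delta]+(A_{k+1}-A_k)\,\mathrm E[F(y^k)-\delta]\\
&+a_k^2\,\mathrm E\|g^k-\nabla f(y^k)\|^2 .
\end{aligned}
$$

*Proof.* Take expectations in (3). Unbiasedness, Assumption 1.2, Lemma B.1 and $a_km_k=A_k$ give
$$
\mathrm ER_{k+1}\le\mathrm ER_k-c_1a_k\mathrm E[P(y^k)-\delta]-A_k\mathrm E[F(y^k)-F(x^k)]+\tfrac{a_k^2}2\mathrm E\|g^k\|^2 .
$$
Smoothness and $L\gamma\le1$ give
$$
\mathrm EF(x^{k+1})\le\mathrm EF(y^k)-\gamma\,\mathrm E\|\nabla f(y^k)\|^2+\tfrac\gamma2\mathrm E\|g^k\|^2 .
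$$
Multiply the second inequality by $A_{k+1}=a_k^2/\gamma$ and add it to the first. Then use $\mathrm E\|g^k\|^2-\mathrm E\|\nabla f(y^k)\|^2=\mathrm E\|g^k-\nabla f(y^k)\|^2$. ∎

### B.3 Proof of Theorem 2.3

**(i)** Here $a_k=a\ge1/L$, because $\Delta\le LD^2/2$, and $A_k=La^2$ is constant. Sum Lemma B.2 over $k<K$. Since $R_K\ge0$ and $F(x^K)\ge0$,
$$
c_1a\sum_{k<K}\mathrm E[P(y^k)-\delta]\le V_0-\mathrm EV_K\le\tfrac12D^2+La^2\Delta=D^2 .
$$
Divide by $c_1aK$.

**(ii)** The sequence $a_k$ increases, and $A_{k+1}-A_k=c_1a_k$. Since $P\ge F$, Lemma B.2 shows that $\mathrm EV_k$ is nonincreasing. Hence
$$
A_K\big(\mathrm EF(x^K)-\delta\big)\le V_0\le\tfrac12D^2+\Delta/L\le D^2 .
$$
Moreover,
$$
a_k-a_{k-1}=\frac{c_1a_k}{L(a_k+a_{k-1})}\ge\frac{c_1}{2L}.
$$
Thus $A_K=La_{K-1}^2\ge(1+c_1K/2)^2/L$, which gives the claim.

**(iii)** Put $m=m_k=\sqrt{L/\mu}\ge1$ and $a=a_k=m/L$. Then $\mu a=1/m$, $c_1\mu a=\theta$ and $\mu a^2=1/L$. Assumption 1.2 and smoothness give
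$$
\mu a\,Q(y^k)\ge\theta\big(F(y^k)+\mu\phi(y^k)-\delta\big),\qquad
\tfrac{\mu a^2}2\|g^k\|^2\le F(y^k)-F(x^{k+1}).
$$
Multiply (3) by $\mu$ and insert these bounds. The terms in $\phi(y^k)$ cancel. With $\tilde V_k=F(x^k)+\mu R_k-\delta$, we obtain
$$
\tilde V_{k+1}\le(1-\theta)(\tilde V_k+e_k),\tag{6}
$$
where
$$
e_k=f(y^k)-f(x^k)-\tfrac1m\langle g^k,z^k-y^k\rangle-\tfrac{\mu\theta}2\|z^k-y^k\|^2 .
$$
Lemma B.1 gives $\mathrm Ee_k\le0$. Iterate (6), and use $\tilde V_0\le\Delta+\frac\mu2D^2$ and $R_K\ge\phi(z^K)$. ∎

### B.4 Proof of Corollary 2.4

Let $p$ be as in Lemma B.1. If $p(0)\le0$, take $s_k=0$. Otherwise start from $[l,r]=[0,1]$ and bisect
$$
n=\Big\lceil\log_2\Big(1+\frac{L\|x^k-z^k\|^2}{c_1\eta}\Big)\Big\rceil
$$
times, keeping $p(l)>0\ge p(r)$. Take $s_k=r$. By the mean value theorem, $p'$ is negative somewhere in $(l,r)$. Hence $p'(r)\le L\|x^k-z^k\|^22^{-n}\le c_1\eta$. In both cases,
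$$
f(y^k)\le f(x^k),\qquad\langle\nabla f(y^k),z^k-y^k\rangle\ge-c_1\eta\ge m_k\big(f(y^k)-f(x^k)\big)-c_1\eta .
$$

Use this in place of Lemma B.1. Lemma B.2 then holds with $\delta+\eta$ in place of $\delta$, which gives (i) and (ii). In (iii) we get $e_k\le c_1\eta/m=\theta\eta$, so (6) gives $\tilde V_K\le(1-\theta)^K\tilde V_0+\eta$.

Since $f(x^{k+1})\le f(y^k)\le f(x^k)$, every $y^k$ lies in $\{f\le f(x^0)\}$. These are the only points at which Assumption 1.2 and the conditions on $P$ were used. It also follows that $\|g^k\|^2\le2L\Delta$. From
$$
x^{k+1}-z^{k+1}=(1-\theta)s_k(x^k-z^k)+(a_k-\gamma)g^k
$$
we get $\|x^k-z^k\|\le ka_k\sqrt{2L\Delta}$. The search uses at most $n+2$ function values, which gives the stated count. ∎

### B.5 Proof of Corollary 2.5

Inequality (6) holds for every choice of $s_k$. For $s_k=m/(m+1)$ we have $z^k-y^k=m(y^k-x^k)$. Since $\mu\theta m^2=c_1\sqrt{\mu L}$, the curvature hypothesis gives $e_k\le0$, and the bound follows.

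If $c_1=1$, then $\theta=1/m$ and
$$
z^{k+1}=y^k+(m-1)(y^k-x^k)-\tfrac mLg^k=x^k+m(x^{k+1}-x^k).
$$
Substituting this into $y^{k+1}=x^{k+1}+\frac1{m+1}(z^{k+1}-x^{k+1})$ gives the classical scheme. ∎

## C. Proofs from Section 2.4

### C.1 Proof of Theorem 2.7

The recursion implies $a_k(a_k-\gamma c_1)\le a_{k-1}^2$, so $a_k\le a_{k-1}+\gamma c_1$. For $k<K$ this gives $a_k\le\gamma N$, and hence $Ma_k\le c_1/2$. Thus $a_k^2-a_{k-1}^2\ge\gamma c_1a_k/2$, so $a_k-a_{k-1}\ge\gamma c_1/4$. It follows that Lemma B.2 applies and that $A_K\ge\gamma N^2/16$.

By Assumption 2.6,
$$
\mathrm E\|g^k-\nabla f(y^k)\|^2\le M\,\mathrm E[F(y^k)-\delta]+\bar\sigma^2 .
$$
Since $P\ge F$ and $A_{k+1}-A_k+Ma_k^2=c_1a_k$, Lemma B.2 gives $\mathrm EV_{k+1}\le\mathrm EV_k+a_k^2\bar\sigma^2$. Also $V_0\le D^2$ and $a_k^2\le\gamma A_K$. Therefore
$$
\mathrm EF(x^K)-\delta\le\frac{16D^2}{\gamma N^2}+\gamma K\bar\sigma^2\le\frac{16LD^2}{N^2}+\frac{32MD^2}{c_1N}+\frac{8\bar\sigma D\sqrt K}{N}.
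$$
Finally, use $N\ge c_1K$. ∎

## D. Proofs from Section 3

We build a chain function, embed it along random directions, show that $K$ queries cannot reach its end, and rescale.

### D.1 The chain

Fix $\omega\in(0,1]$, and put $T=3K$ and $\zeta=1/(4T)$. Let $q(t)=\frac12(|t|-\zeta)_+^2$. Let $\Upsilon$ be the even function with $\Upsilon(0)=0$ and $\Upsilon'(t)=\min\{t,(2-t)_+\}$ for $t\ge0$. Thus $0\le\Upsilon\le1$, with $\Upsilon(t)=t^2/2$ for $|t|\le1$ and $\Upsilon(t)=1$ for $|t|\ge2$. Both $q$ and $\Upsilon$ are $1$-smooth.

For $u\in\mathbb R^T$, with $u_0=0$, define
$$
H(u)=\sum_{i=1}^T\big[q(u_i-u_{i-1})+\omega^2\Upsilon(u_i)\big],\qquad G(u)=\langle\nabla H(u),u\rangle .
$$
The function $H$ is $5$-smooth and nonnegative, and it vanishes only at $0$.

**Lemma D.1.** *We have $G\ge0$. If $\|u\|_\infty>1$, then $G(u)\ge\omega/16$. If $c_1\le1$ and $\omega\le1/(32c_1T)$, then $G\ge c_1H$ everywhere.*

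*Proof.* Since $tq'(t)\ge2q(t)$,
$$
G(u)\ge2\sum_iq(u_i-u_{i-1})+\omega^2\sum_iu_i\Upsilon'(u_i),
$$
and every term on the right is nonnegative. If $\|u\|_\infty\le1$, this gives $G\ge2H$.

Otherwise, let $j$ be the first index with $|u_j|>1$. Let $i<j$ be the last index before it with $|u_i|\le\frac12$, and put $r=j-i$. Each of the $r-1$ indices in between contributes at least $\omega^2/4$. Also
$$
\sum_{l=i+1}^j(|u_l-u_{l-1}|-\zeta)_+\ge\tfrac12-T\zeta=\tfrac14 .
$$
By Cauchy–Schwarz,
$$
G(u)\ge\frac1{16r}+\frac{\omega^2(r-1)}4\ge\frac\omega{16}.
$$
The last step is clear for $r=1$. For $r\ge2$ it follows from $r-1\ge r/2$ and the AM–GM inequality. Under the final hypotheses of the lemma, we then have
$$
c_1H\le\tfrac12G+c_1\omega^2T\le\tfrac12G+\tfrac{\omega}{32}\le G.\qquad∎
$$

### D.2 The embedding

Let $b_i=3\min\{i/K,1\}$ for $1\le i\le T$, and let $B=\|b\|$. Then $18K\le B^2\le27K$. Let $O\in\mathbb R^{d\times T}$ have orthonormal columns $v_1,\dots,v_T$, and put
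$$
x^\star=Ob,\qquad u(x)=O^\top(x^\star-x),\qquad h(x)=H(u(x)).
$$
For $\bar\delta\in[0,K]$, define $\bar f=\chi h+W+J$, where
$$
\chi(x)=1-\Upsilon\big((\|x\|/B-2)_+\big),\qquad W(x)=400(\|x\|-B)_+^2,\qquad J(x)=\bar\delta\,\Upsilon\big(\|x-x^\star\|/\sqrt K\big).
$$
The cutoff $\chi$ equals $1$ for $\|x\|\le2B$ and $0$ for $\|x\|\ge4B$.

**Minimizer.** We have $\bar f\ge0=\bar f(x^\star)$. If $\bar f(x)=0$, then $\|x\|\le B$ and $O^\top x=b$, which forces $x=x^\star$.

**Smoothness.** The Hessian of a radial function $\varrho(\|x\|)$ has eigenvalues $\varrho''$ and $\varrho'/\|x\|$ almost everywhere. Hence $\chi$, $W$ and $J$ are smooth with constants $B^{-2}$, $800$ and $1$. Also $\|\nabla\chi\|\le1/B$. On $\|x\|\le4B$ we have $\|u(x)\|\le\|x-x^\star\|\le5B$, so $h\le62.5B^2$ and $\|\nabla h\|\le25B$. By the product rule, $\chi h$ is $(5+50+62.5)$-smooth. Thus $\bar f$ is $1000$-smooth.

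**Aiming.** We have
$$
\langle\nabla h,x-x^\star\rangle=G(u(x)),\qquad\langle\nabla W,x-x^\star\rangle\ge2W,\qquad\langle\nabla J,x-x^\star\rangle\ge0 .
$$
Wherever $\nabla\chi\neq0$ we have $2B\le\|x\|\le4B$, so $h\,|\langle\nabla\chi,x-x^\star\rangle|\le312.5B^2\le W$. Therefore
$$
\bar Q(x):=\langle\nabla\bar f(x),x-x^\star\rangle\ge\chi(x)\,G(u(x))+W(x)\ge0.\tag{7}
$$

### D.3 Hiding the chain

For $1\le t\le K+1$, call $x$ *$t$-blind* if $\|x\|\ge4B$, or if $|\langle v_i,x\rangle|\le\zeta/2$ for all $i\ge K+t$.

In the second case $|u_i(x)-3|\le\zeta/2$ for all $i\ge K+t$, and there are at least $K$ such indices. So in both cases $\|x-x^\star\|\ge2\sqrt K$, which gives $J(x)=\bar\delta$ and $\nabla J(x)=0$. Every blind point satisfies
$$
\bar f(x)\ge\bar\delta+\omega^2K,\qquad\bar Q(x)\ge\omega/16.\tag{8}
$$
Indeed, if $\|x\|\le2B$, then $\chi(x)=1$, at least $K$ coordinates have $\Upsilon(u_i)=1$, and Lemma D.1 applies. If $\|x\|>2B$, both bounds follow from $W(x)\ge400B^2$ and (7).

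Define $\bar f_t=\chi h_t+W+\bar\delta$, where
$$
h_t(x)=\sum_{i\le K+t}\big[q(u_i-u_{i-1})+\omega^2\Upsilon(u_i)\big]+\omega^2(T-K-t),\qquad u_i=b_i-\langle v_i,x\rangle .
$$
The function $\bar f_t$ depends on $O$ only through $v_1,\dots,v_{K+t}$. At a $t$-blind point, $\bar f$ and $\bar f_t$ have the same value and gradient.

Draw $O$ uniformly at random, independently of the method's seed. Consider the simulated run in which query number $t$ is answered using $\bar f_t$. Let $\hat x^1,\dots,\hat x^K$ be its queries and $\hat x^{K+1}$ its output. Then $\hat x^t$ is determined by the seed and $v_1,\dots,v_{K+t-1}$. Given these, each $v_i$ with $i\ge K+t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. So if $\|\hat x^t\|<4B$, the conditional mean of $\langle v_i,\hat x^t\rangle^2$ is at most $16B^2/(d-T)$. Markov's inequality and a union bound give
$$
\Pr\big[\text{some }\hat x^t\text{ is not }t\text{-blind}\big]\le\frac{64(K+1)TB^2}{\zeta^2(d-T)}\le\frac{\omega^2}4
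$$
for all large $d$.

Outside this event, induction on $t$ shows that the simulated run coincides with the true run on $\bar f$. Now use (8), the nonnegativity of $\bar f$ and $\bar Q$, and $\bar\delta+\omega^2K\le2K$. The true output satisfies
$$
\mathrm E\bar f(\hat x)\ge\bar\delta+\tfrac12\omega^2K,\qquad\mathrm E\bar Q(\hat x)\ge\omega/32.\tag{9}
$$
By averaging, each of these inequalities holds for some fixed $O$, with the expectation taken over the seed alone.

### D.4 Proof of Theorem 3.1

Let $f(x)=\rho\bar f(Bx/D)$ with $\rho=LD^2/(1000B^2)$, so that
$$
\frac{LD^2}{27000K}\le\rho\le\frac{LD^2}{18000K}.
$$
Then $f$ is $L$-smooth, $f^\star=0$, the unique minimizer has norm $D$, and $Q(x)=\rho\bar Q(Bx/D)$. After rescaling, a method for $f$ is a method for $\bar f$, so (9) applies.

**(i)** Take $\bar\delta=0$ and $\omega=\sqrt{\Delta/(LD^2)}\in[1/K,1]$. Then
$$
f(0)=\rho H(b)\le\rho\Big(\frac9{2K}+3K\omega^2\Big)\le7.5\rho K\omega^2\le\Delta .
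$$
By (7), $P=(Q+c_2)/c_1$ is nonnegative, and Assumption 1.2 holds with equality. By (9),
$$
\mathrm EP(\hat x)\ge\delta+\frac{\rho\omega}{32c_1}\ge\delta+\kappa\,\frac{D\sqrt{L\Delta}}{c_1K}.
$$

**(ii)** Take $\omega=1/(96c_1K)\le1$ and $\bar\delta=\delta/\rho\le K$. By (7), Lemma D.1 and $J\le\bar\delta$,
$$
\bar Q\ge c_1(\chi h+W)\ge c_1(\bar f-\bar\delta).
$$
Hence $Q\ge c_1F-c_2$. By (9),
$$
\mathrm EF(\hat x)\ge\delta+\tfrac12\rho\omega^2K\ge\delta+\frac{LD^2}{54000\cdot96^2\,c_1^2K^2}\ge\delta+\kappa\,\frac{LD^2}{c_1^2K^2}.\qquad∎
$$
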